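# Scaled Graph Containment by Filling Holes: An Exact Soft–Hard Relation for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft and hard scaled graphs (SGs) of a stable causal system are known to lie in the same disks defined by positive-negative multipliers. We replace this equivalence by an exact relation between the two graphs. For a class of nonlinear, time-varying and possibly unstable systems that includes input-affine state-space models, the closed hard SG is the closed soft SG together with entire components of its complement. Hard containment in any closed region therefore reduces to soft containment and one test point per complementary component. For stable systems, only bounded components need testing. We also treat incremental graphs, characterize the regions that transfer without any regularity assumption, and settle hard containment for every conic symmetric about the real axis. A feedback stability test without a homotopy parameter follows.

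## I. Introduction

Scaled graphs record the gain and phase of an operator as a planar set [1], [2]. The *soft* SG uses finite-energy trajectories and is usually the easier one to bound. The *hard* SG uses finite horizons and gives the simpler stability test [3]. The soft graph lies in the closure of the hard one [3, Prop. 2], and the question is how much can be said in the other direction.

Two kinds of answers are available. The first is *regional*. Baron-Prada, Krebbekx, Anta and Dörfler [4, Thm. 1] prove that soft and hard containment are equivalent for stable causal systems and positive-negative multiplier regions, that is, disks with real center and the origin in their interior. Their proof uses the factorization theory of integral quadratic constraints (IQCs) [5], and they leave hard containment in conics open. The second is *exact but linear*. Krebbekx, Baron-Prada, Tóth and Das [6] compute the hard graph of a square rational transfer matrix from soft gains, stability and minimum-phase tests. In the scalar case they identify it with the soft graph completed by Nyquist encirclement data. Nauta and Pates [7] give exact formulas that also cover irrational transfer matrices. Both works rely on hyperbolic convexity and transfer functions.

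This paper gives an exact answer for nonlinear systems. Its main result, Theorem 2, shows that each component of the complement of the closed soft SG is either filled by the closed hard SG or missed by it. Linearity, time invariance, convexity and stability are not assumed. The hypothesis concerns only the instantaneous dependence of the output on the input.

The resulting containment equivalences, for closed regions, are as follows.

| Systems | Regions | Result |
|---|---|---|
| Stable | Positive-negative disks | [4, Thm. 1] |
| Stable | Regions with the chord property (sharp with two or more inputs) | Theorem 1 |
| Stable, and either linear or with continuous feedthrough | Regions without holes | Corollary 1(ii) |
| Continuous, asymptotically odd feedthrough, stable or not | All regions, with one test point per complementary component | Corollary 1(i) |

Filling holes is familiar from the passage of a spectrum to a Banach subalgebra [8, Thm. 10.18]. Continuing a finite trajectory in order to apply an infinite-horizon inequality is also an established idea [5], [9]. Our contribution is a continuation that holds a nonlinear system at a prescribed, possibly nonreal, gain–phase point.

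## II. Preliminaries

### A. Signals, Systems, and Graphs

Let $\mathcal L_2=\mathcal L_2(\mathbb R_{\ge0};\mathbb R^n)$, let $\mathcal L_{2e}$ be its extended space, and let $P_T$ denote truncation to $[0,T]$. The norm over an interval $I$ is $\|\cdot\|_I$. A *system* is a map $H:\mathcal L_{2e}\to\mathcal L_{2e}$ with $H0=0$ and $P_THP_T=P_TH$ for all $T$. Put $\operatorname{dom}H=\{u\in\mathcal L_2:Hu\in\mathcal L_2\}$. The system is *stable* if $\|Hu\|\le\gamma\|u\|$ on $\mathcal L_2$ for some $\gamma$. It is *incrementally stable* if it is Lipschitz on $\mathcal L_2$.

For $u,y\in\mathcal L_2$, let $G(u,y)$ be their $2\times2$ Gram matrix. If $u\ne0$, set
$$
z(u,y)=\frac{\langle u,y\rangle+\mathrm j\sqrt{\det G(u,y)}}{\|u\|^2}.
$$
Its modulus is $\|y\|/\|u\|$, and its argument is the angle between $u$ and $y$.

The soft graph $\mathrm{SG}(H)$ consists of the points $z(u,Hu)$ with $0\neq u\in\operatorname{dom}H$, and their conjugates. The hard graph $\mathrm{SG}_e(H)$ consists of the points $z(P_Tu,P_THu)$ with $u\in\mathcal L_{2e}$ and $P_Tu\neq0$, and their conjugates. Denote their closures in $\mathbb C$ by $K$ and $K_e$. Using differences of two trajectories instead gives the scaled *relative* graphs, with closures $K^\Delta$ and $K_e^\Delta$. Letting $T\to\infty$ and using $H0=0$ gives
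$$
K\subseteq K_e\subseteq K_e^\Delta,\qquad K^\Delta\subseteq K_e^\Delta. \tag{1}
$$
If $H$ is stable with gain $\gamma$, causality gives $K_e\subseteq\{|z|\le\gamma\}$.

We write $\mathrm d(w,\mathcal R)$ for the distance from a point to a set. A *hole* of a closed set $\mathcal R\subseteq\mathbb C$ is a bounded connected component of $\mathbb C\setminus\mathcal R$. The union of $\mathcal R$ and its holes is $\operatorname{fill}\mathcal R$. A set is *symmetric* if it is invariant under conjugation. It has the *chord property* [1] if it contains the segment $[z,\bar z]$ whenever it contains $z$.

### B. Feedthrough

**Definition 1 (Continuous feedthrough).** A system $H$ has *continuous feedthrough* if, for each $u\in\mathcal L_{2e}$ and $S\ge0$, there is a continuous map $\varphi:\mathbb R^n\to\mathbb R^n$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that
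$$
|(Hv)(t)-\varphi(v(t))|\le\varepsilon(1+|v(t)|)\quad\text{for a.e. }t\in[S,S']
$$
whenever $P_Sv=P_Su$ and $\int_S^{S'}(1+|v|)\,dt\le\eta$. The feedthrough is *asymptotically odd* if each of these maps satisfies $|\varphi(p)+\varphi(-p)|=o(|p|)$ as $|p|\to\infty$.

No uniformity in $(u,S)$ is required. Affine maps, odd maps, and their bounded perturbations are asymptotically odd.

**Proposition 1 (State-space models).** Let the system $H$ be given by
$$
\dot x=f(t,x,u),\qquad y=h(t,x,u),\qquad x(0)=0\in\mathbb R^m,
$$
with unique solutions, defined for all time, for inputs in $\mathcal L_{2e}$. Suppose that $h$ is continuous, that $|f(t,x,p)|\le C(1+|p|)$ on each compact set of $(t,x)$ for some $C>0$, and that
$$
\sup_p\frac{|h(t,x,p)-h(S,x_0,p)|}{1+|p|}\to0\quad\text{as }(t,x)\to(S,x_0) \tag{2}
$$
for every $(S,x_0)$. Then $H$ has continuous feedthrough, with $\varphi=h(S,x(S),\cdot)$.

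*Proof.* Take $C$ for the set $\{S\le t\le S+1,\ |x-x(S)|\le1\}$, and let $\eta<\min(1,1/C)$. While the state driven by $v$ remains in this set, $|x(t)-x(S)|\le C\eta<1$. It therefore remains there throughout $[S,S']$. Since also $S'-S\le\eta$, the claim follows from (2) by decreasing $\eta$. ∎

In particular, systems $\dot x=f_0(t,x)+B(t,x)u$, $y=h_0(t,x)+D(t,x)u$ with continuous coefficients and unique global solutions have continuous, asymptotically odd feedthrough.

### C. Degree

We use the following facts about continuous maps of $\mathbb R^N$ into itself [10, Ch. 1].

- The Brouwer degree on a ball is invariant under homotopies with no zero on its boundary. Nonzero degree implies a zero in the ball.
- An odd map with no zero on the boundary of a ball centered at the origin has odd degree on that ball (Borsuk's theorem).
- An injective map is open (invariance of domain).

## III. The SG–Continuation Connection

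An IQC is additive in time, but describes only a circular region. We use instead a quantity that measures distance from a single point and is subadditive in time.

### A. From Points in the Plane to Residuals

For $\lambda=a+\mathrm jb$, define the *residual* $E_\lambda(u,y)\ge0$ by
$$
E_\lambda(u,y)^2=\|y\|^2-2a\langle u,y\rangle+|\lambda|^2\|u\|^2-2|b|\sqrt{\det G(u,y)}. \tag{3}
$$
Write $E_\lambda(u,y;I)$ when both signals are restricted to $I$.

**Lemma 1 (Residuals).** The right side of (3) is nonnegative, and the following hold.

(i) If $u\neq0$ and $z=z(u,y)$, then $E_\lambda(u,y)=\|u\|\min\{|z-\lambda|,|\bar z-\lambda|\}$. For all $u$, we have $\|y\|\le E_\lambda(u,y)+|\lambda|\|u\|$.

(ii) If $u'\perp u$ and $\|u'\|=\|u\|$, then $E_\lambda(u,y)\le\|y-au-bu'\|$.

(iii) For adjacent intervals $I,I'$,
$$E_\lambda(u,y;I\cup I')^2\le E_\lambda(u,y;I)^2+E_\lambda(u,y;I')^2.$$

*Proof.* Expanding $|z-\lambda|^2$ and $|\bar z-\lambda|^2$ gives the identity in (i). Together with $E_\lambda(0,y)=\|y\|$, this gives nonnegativity and the inequality in (i).

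For (ii), Bessel's inequality gives $|\langle u',y\rangle|\le\sqrt{\det G(u,y)}$. Expand $\|y-au-bu'\|^2$ and compare with (3).

For (iii), Gram matrices add over adjacent intervals. The first three terms of (3) are linear in $G$. For the last, use Minkowski's inequality $\sqrt{\det(G+G')}\ge\sqrt{\det G}+\sqrt{\det G'}$ for positive semidefinite $2\times2$ matrices. ∎

By (i), every trajectory satisfies
$$
E_\lambda(u,Hu;[0,T])\ge\mathrm d(\lambda,K_e)\,\|P_Tu\|. \tag{4}
$$
The same holds on $[0,\infty)$ with $K$ when $u\in\operatorname{dom}H$, and for differences of trajectories with $K_e^\Delta$ and $K^\Delta$.

### B. Holding a System at a Point

**Definition 2 (Holding).** A system $H$ can be *held at* $w\in\mathbb C$ if, for all $u\in\mathcal L_{2e}$ and $T,\varepsilon>0$, there is $v\in\operatorname{dom}H$ with
$$P_Tv=P_Tu,\qquad E_w(v,Hv;[T,\infty))^2\le\varepsilon.$$
It can be *held incrementally at* $w$ if, for all $u_1,u_2,T,\varepsilon$, there are $v_i\in\operatorname{dom}H$ with $P_Tv_i=P_Tu_i$ such that $(v_1-v_2,Hv_1-Hv_2)$ satisfies this bound.

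**Lemma 2 (Equality of margins).** If $H$ can be held at $w$, then $\mathrm d(w,K_e)=\mathrm d(w,K)$. If it can be held incrementally at $w$, then $\mathrm d(w,K_e^\Delta)=\mathrm d(w,K^\Delta)$.

*Proof.* Let $z\in\mathrm{SG}_e(H)$ come from $(u,T)$, and take $v$ as in Definition 2. Since $\|v\|\ge\|P_Tu\|>0$, Lemma 1(i) and (iii) give
$$
\mathrm d(w,K)^2\|P_Tu\|^2\le E_w(v,Hv)^2\le|z-w|^2\|P_Tu\|^2+\varepsilon .
$$
Let $\varepsilon\to0$ and take the infimum over $z$. This gives $\mathrm d(w,K)\le\mathrm d(w,K_e)$, and (1) gives the reverse inequality. The same argument applies to differences. ∎

We build continuations from two-step pulses. Fix $u$, $S$ and their feedthrough map $\varphi$. For $\xi=p+\mathrm jq\in\mathbb C^n$, put
$$\Phi(\xi)=\varphi(p)+\mathrm j\varphi(q).$$
Let $\pi(\xi)$ equal $p$ on the first half of $I=[S,S+2\delta]$, equal $q$ on the second half, and vanish elsewhere. The map $\pi$ is real-linear, $\|\pi(\xi)\|=\sqrt\delta\,|\xi|$, and $\pi(\mathrm j\xi)\perp\pi(\xi)$. Lemma 1(ii) therefore gives
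$$
E_\lambda(\pi(\xi),y;I)\le\|y-\pi(\lambda\xi)\|_I. \tag{5}
$$
By Definition 1, the output $y^\xi=H(P_Su+\pi(\xi))$ satisfies
$$
\|y^\xi-\pi(\Phi(\xi))\|_I=o\big(\sqrt\delta\,(1+|\xi|)\big)\quad\text{as }\delta(1+|\xi|)\to0. \tag{6}
$$
A solution of $\Phi(\xi)=w\xi$ thus holds the system near $w$ for a short time. The next lemma deduces the existence of such a solution from the graph.

**Lemma 3 (Existence of pulses).** Let $H$ have continuous feedthrough. For every $(u,S)$, the equation $\Phi(\xi)=w\xi$ has a solution in each of the following cases:

(a) $w\notin K_e$ and the feedthrough is asymptotically odd;

(b) $H$ is stable and $w$ lies in the unbounded component of $\mathbb C\setminus K_e$;

(c) $w\notin K_e^\Delta$.

*Proof.* Put $\Psi(\xi)=\Phi(\xi)-w\xi$, and identify $\mathbb C^n$ with $\mathbb R^{2n}$.

*Step 1 (Large pulses).* Let $|\xi|\to\infty$ with $\delta=|\xi|^{-3/2}$. Then $\delta(1+|\xi|)\to0$, while $\sqrt\delta\,|\xi|\to\infty$. Apply (4) on $[0,S+2\delta]$, followed by Lemma 1(iii), (5) and (6):
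$$
\mathrm d(\lambda,K_e)\sqrt\delta\,|\xi|\le E_\lambda(u,Hu;[0,S])+\sqrt\delta\,|\Phi(\xi)-\lambda\xi|+o(\sqrt\delta\,|\xi|).
$$
The first term on the right does not depend on $\xi$. Hence, uniformly for $\lambda$ in bounded sets,
$$
|\Phi(\xi)-\lambda\xi|\ge\big(\mathrm d(\lambda,K_e)-o(1)\big)|\xi|. \tag{7}
$$

*Step 2 (Case (a)).* Since $\varphi$ is continuous and asymptotically odd, $\Psi$ differs from its odd part $\frac12(\Psi(\xi)-\Psi(-\xi))$ by $o(|\xi|)$. By (7) with $\lambda=w$, the straight homotopy between these maps has no zero on a sufficiently large sphere. Borsuk's theorem shows that $\Psi$ has odd degree, and so has a zero.

*Step 3 (Case (b)).* Let $\gamma$ be a gain bound. Then $\|y^\xi\|\le\gamma(\|P_Su\|+\sqrt\delta\,|\xi|)$. With $\delta$ as in Step 1, (6) gives $|\Phi(\xi)|\le(\gamma+o(1))|\xi|$.

Join $w$ to $\gamma+1$ by a path in $\mathbb C\setminus K_e$. On a sufficiently large sphere, (7) shows that $\Phi(\xi)-\lambda\xi\neq0$ for every $\lambda$ on the path. On that sphere we may also assume $\tau\Phi(\xi)-(\gamma+1)\xi\neq0$ for all $\tau\in[0,1]$. Thus $\Psi$ has the degree of $-(\gamma+1)\mathrm{Id}$, which is $1$.

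*Step 4 (Case (c)).* Fix $\xi\ne\xi'$. The two corresponding trajectories agree on $[0,S]$. The incremental form of (4), together with (5) and (6), gives
$$
\mathrm d(w,K_e^\Delta)\sqrt\delta\,|\xi-\xi'|\le\sqrt\delta\,|\Psi(\xi)-\Psi(\xi')|+o(\sqrt\delta)
$$
as $\delta\to0$. Therefore $|\Psi(\xi)-\Psi(\xi')|\ge\mathrm d(w,K_e^\Delta)|\xi-\xi'|$. The continuous map $\Psi$ is thus injective with closed range. Its range is open by invariance of domain, so $\Psi$ is onto. ∎

**Lemma 4 (Concatenation of pulses).** In each case of Lemma 3, $H$ can be held at $w$, and can be held incrementally at $w$.

*Proof.* In each case $\mu:=\mathrm d(w,K_e)>0$, by (1). Fix $u_1,u_2,T,\varepsilon$. Call a triple $(S,v_1,v_2)$ with $T\le S\le\infty$ *admissible* if:

- $v_i\in\mathcal L_2$ vanishes after $S$, and $P_Tv_i=P_Tu_i$;
- $y_i=Hv_i$ is square integrable on $[0,S)$;
- each of the pairs $(v_1,y_1)$, $(v_2,y_2)$ and $(v_1-v_2,y_1-y_2)$ satisfies
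$$
E_w(\,\cdot\,;[T,S))^2\le\varepsilon(e^{-T}-e^{-S}). \tag{8}
$$

Order admissible triples by extension in time. The triple $(T,P_Tu_1,P_Tu_2)$ is admissible. It suffices to find one with $S=\infty$.

*Step 1 (Chains have upper bounds).* A nonempty chain without a greatest element has a cofinal sequence with end times $S_k\uparrow S_*\le\infty$. Put $M_i^2=E_w(u_i,Hu_i;[0,T])^2+\varepsilon$. By (4), (8) and Lemma 1, its signals satisfy
$$
\|v_{i,k}\|\le M_i/\mu,\qquad\|y_{i,k}\|_{[0,S_k]}\le M_i+|w|M_i/\mu .
$$
The inputs therefore patch together to signals $v_i\in\mathcal L_2$ vanishing after $S_*$. By causality, $Hv_i=y_{i,k}$ on $[0,S_k]$, so $Hv_i$ is square integrable on $[0,S_*)$. The Gram matrices over $[T,S_k)$ converge to those over $[T,S_*)$, and (8) passes to the limit. This gives an upper bound. By Zorn's lemma, a maximal triple $(S,v_1,v_2)$ exists.

*Step 2 (A maximal triple has $S=\infty$).* Suppose $S<\infty$. Lemma 3 at $(v_i,S)$ gives $\xi_i$ with $\Phi_i(\xi_i)=w\xi_i$. Append $\pi(\xi_i)$ to $v_i$, using the same $\delta$ for both inputs. By (6), the new outputs differ from $\pi(w\xi_i)$ by $o(\sqrt\delta)$ in norm on $[S,S+2\delta]$.

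By (5) and linearity of $\pi$, all three squared residuals on this interval are $o(\delta)$. The right side of (8) increases by $\varepsilon e^{-S}(1-e^{-2\delta})$, which is larger for small $\delta$. By Lemma 1(iii), the extended triple is admissible. This contradicts maximality. ∎

## IV. Scaled Graph Containment

We first determine what causality and stability alone imply. We then prove the exact relation and apply it to regions.

### A. Arbitrary Stable Systems

The first half of the next proof is the classical truncation argument for gain and passivity [9], read geometrically.

**Theorem 1 (Chord regions).** Let $\mathcal R\subseteq\mathbb C$ be symmetric. If $\mathcal R$ has the chord property, then
$$
\mathrm{SG}(H)\subseteq\mathcal R\ \Longrightarrow\ \mathrm{SG}_e(H)\subseteq\mathcal R \tag{9}
$$
for every system with $\operatorname{dom}H=\mathcal L_2$. Conversely, if $n\ge2$ and (9) holds for every stable system, then $\mathcal R$ has the chord property.

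*Proof.* Let $v=P_Tu\neq0$. Causality gives $\langle v,P_THu\rangle=\langle v,Hv\rangle$ and $\|P_THu\|\le\|Hv\|$. The hard point of $(u,T)$ thus has the same real part as the soft point $z(v,Hv)$, and no larger modulus. It lies on the chord of that point, which proves (9).

Conversely, let $a+\mathrm jb\in\mathcal R$ with $b\geq0$. Choose a Borel map $\nu:\mathbb R^n\to\mathbb R^n$ with $|\nu(p)|=1$ and $\nu(p)\perp p$. Extend inputs by zero to negative times, and set
$$
(Hu)(t)=a\,u(t)+b\,|u(t-1)|\,\nu(u(t)). \tag{10}
$$
This system is stable, and $\mathrm{SG}(H)=\{a\pm\mathrm jb\}$. Let $u$ be a constant unit vector on $[0,1]$ and zero afterwards. For $T\in[1,2]$, its hard points are $a\pm\mathrm jb\sqrt{T-1}$. They cover the chord. ∎

For closed $\mathcal R$, the reverse implication in (9) follows from (1). Theorem 1 therefore contains [4, Thm. 1]. Going beyond chord regions requires a hypothesis that excludes (10).

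### B. The Exact Soft–Hard Relation

**Theorem 2 (Hard graphs fill entire components).** Let $H$ be a system with continuous feedthrough, not necessarily stable.

(a) If the feedthrough is asymptotically odd, then
$$
\mathrm d(w,K_e)=\mathrm d(w,K)\qquad\text{for every }w\notin K_e. \tag{11}
$$
Moreover, every component of $\mathbb C\setminus K$ is either contained in $K_e$ or disjoint from $K_e$.

(b) If $H$ is stable, then $\operatorname{fill}K_e=\operatorname{fill}K$. Oddness is not required.

(c) The conclusions of (a) hold for $K^\Delta$ and $K_e^\Delta$. Neither oddness nor stability is required.

*Proof.* Let $U$ be any component of $\mathbb C\setminus K_e$ in case (a), and the unbounded component in case (b). Lemmas 4 and 2 give $\mathrm d(w,K_e)=\mathrm d(w,K)$ on $U$. By continuity, this equality extends to $\partial U\subseteq K_e$, and hence $\partial U\subseteq K$.

Thus $U$ is connected, open and relatively closed in $\mathbb C\setminus K$. It is therefore a component of $\mathbb C\setminus K$. In case (a), any component of $\mathbb C\setminus K$ not contained in $K_e$ meets such a set $U$, and so equals it. In case (b), the complements of the compact sets $K$ and $K_e$ have the same unbounded component, so their fills agree.

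For (c), repeat the argument using case (c) of Lemma 3 and the incremental statements of Lemmas 4 and 2. ∎

**Remark 1 (Deciding a component).** A real number $c$ lies outside $K_e$ exactly when, for some $\kappa>0$,
$$
\|P_T(Hu-cu)\|\ge\kappa\|P_Tu\|\qquad\text{for all }u\text{ and }T. \tag{12}
$$
If $H-cI$ has a causal inverse, this says that the inverse is stable, which is a minimum-phase condition. Under Theorem 2(a), any such bound, however crude, removes the whole component containing $c$. It also improves automatically to the optimal constant $\kappa=\mathrm d(c,K)$. This extends the alternative in [6, Prop. 3] to nonlinear systems.

For incrementally stable systems, the analogue of Theorem 2(b) needs no feedthrough assumption. The proof uses the successive contraction argument of [11], along a path in the complex plane.

**Theorem 3 (Lipschitz systems).** Every incrementally stable system satisfies $\operatorname{fill}K_e^\Delta=\operatorname{fill}K^\Delta$. In particular, every stable linear system, including time-varying and infinite-dimensional ones, satisfies $\operatorname{fill}K_e=\operatorname{fill}K$.

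*Proof.* Let $\gamma$ be a Lipschitz constant, and let $w$ lie in the unbounded component $\Omega$ of $\mathbb C\setminus K^\Delta$. Fix $u_1,u_2,T$, and put $X=\mathcal L_2([T,\infty);\mathbb R^n)$.

Group the unit intervals of $[T,\infty)$ into consecutive pairs. On each pair, let $J$ replace the two signal pieces $(p,q)$ by $(-q,p)$. Then $J$ is an isometry of $X$, with $J^2=-I$ and $Jv\perp v$. Let $\lambda=a+\mathrm jb$ act on $X$ as $aI+bJ$, so that $\|\lambda v\|=|\lambda|\|v\|$. Causality of $J$ will not be needed.

Define $F(v)=H(P_Tu_1+v)|_{[T,\infty)}$ for $v\in X$. Trajectories arising from different $v$ agree on $[0,T]$. Lemma 1(i) and (ii) therefore give
$$
\|(F-\lambda)v-(F-\lambda)v'\|\ge\mathrm d(\lambda,K^\Delta)\|v-v'\|. \tag{13}
$$
For $|\lambda|>\gamma$ and $g\in X$, the map $v\mapsto\lambda^{-1}(F(v)-g)$ is a contraction. Hence $F-\lambda$ is onto.

Suppose now that $F-\lambda_0$ is onto and $|\lambda-\lambda_0|<\mathrm d(\lambda_0,K^\Delta)$. By (13),
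$$v\mapsto(F-\lambda_0)^{-1}\big(g+(\lambda-\lambda_0)v\big)$$
is a contraction, so $F-\lambda$ is onto. A path in $\Omega$ from $\gamma+1$ to $w$ has positive distance from $K^\Delta$. Finitely many such steps show that $F-w$ is onto.

Solve $(F-w)v=H(P_Tu_2)|_{[T,\infty)}$. The inputs $P_Tu_1+v$ and $P_Tu_2$ produce the increment $(v,wv)$ after time $T$. Its residual is zero by Lemma 1(ii). Lemma 2 gives $\mathrm d(w,K_e^\Delta)=\mathrm d(w,K^\Delta)>0$. Thus $\Omega$ misses $K_e^\Delta$, and (1) shows that the fills agree. For linear systems, relative and ordinary graphs coincide. ∎

### C. General Containment Regions

**Corollary 1 (Exact containment test).** Let $\mathcal R\subseteq\mathbb C$ be closed.

(i) Let $H$ have continuous, asymptotically odd feedthrough. Choose any one point in each component of $\mathbb C\setminus\mathcal R$. Then $\mathrm{SG}_e(H)\subseteq\mathcal R$ if and only if $\mathrm{SG}(H)\subseteq\mathcal R$ and none of the chosen points lies in $K_e$. If $H$ is stable, only the holes need testing.

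(ii) Let $H$ be stable, and either linear or with continuous feedthrough. If $\mathcal R$ has no holes, then
$$
\mathrm{SG}(H)\subseteq\mathcal R\iff\mathrm{SG}_e(H)\subseteq\mathcal R. \tag{14}
$$

*Proof.* Hard containment gives $K\subseteq K_e\subseteq\mathcal R$, which proves one direction of both claims. Suppose $K\subseteq\mathcal R$. Each component of $\mathbb C\setminus\mathcal R$ lies in one component of $\mathbb C\setminus K$, so Theorem 2(a) gives the equivalence in (i).

If $H$ is stable, the unbounded components of $\mathbb C\setminus\mathcal R$ miss $\operatorname{fill}K$. They miss $K_e$ by Theorem 2(b) or Theorem 3. This proves the remaining claims. ∎

Call a symmetric set *h-convex* if its image under $\iota(z)=(\operatorname{Re}z,|z|^2)$ is convex. This is hyperbolic convexity with real boundary points included. Among such regions, the absence of holes is also necessary.

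**Proposition 2 (Sharpness for h-convex regions).** If a closed, symmetric, h-convex region $\mathcal R$ has a hole, then (14) fails for some stable rational transfer matrix.

*Proof.* Let $w$ lie in a hole $\Omega$. Since $\iota$ is proper, $\iota(\mathcal R)$ is closed and convex. Separation gives a function $\ell(z)=\alpha_2|z|^2+\alpha_1\operatorname{Re}z+\alpha_0$ that is positive at $w$ and nonpositive on $\mathcal R$. The set $\{\ell>0\}$ is connected and meets the real axis. It lies in $\Omega$, so $\Omega$ contains a real interval $(c-r,c+r)$ with both endpoints in $\mathcal R$.

By h-convexity, $\mathcal R$ contains the circle $|z-c|=r$. The soft SG of
$$H(s)=\Big(c+r\,\frac{1-s}{1+s}\Big)I_n$$
lies on this circle. For $u(t)=e^tp$ with $p\neq0$, we have $(Hu-cu)(t)=-re^{-t}p$. Letting $T\to\infty$ gives $c\in K_e\setminus\mathcal R$. ∎

### D. Circular and Conic Regions

Consider the conics of [4],
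$$
\mathcal C(\Theta)=\{x+\mathrm jy:\ \Theta_{11}x^2+\Theta_{22}y^2+2\Theta_{13}x+\Theta_{33}\le0\}.
$$
Static multiplier regions are the case $\Theta_{11}=\Theta_{22}$. We do not require h-convexity.

**Corollary 2 (Hard conic containment).** Let $\mathcal R=\mathcal C(\Theta)\neq\mathbb C$.

(i) If $\Theta_{22}\ge0$, then (14) holds for every stable system.

(ii) If $\Theta_{22}<0\le\Theta_{11}$, then (14) holds for every stable system that is linear or has continuous feedthrough.

(iii) If $\Theta_{11},\Theta_{22}<0$, let $H$ have continuous, asymptotically odd feedthrough. Then hard containment holds if and only if soft containment holds and (12) holds at $c=-\Theta_{13}/\Theta_{11}$.

*Proof.* In (i), the region has the chord property, so Theorem 1 applies. In (ii), the defining polynomial is convex in $x$. From any point, it is nondecreasing along at least one horizontal ray. The region therefore has no holes, and Corollary 1(ii) applies. In (iii), the complement is the interior of an ellipse centered at $c$. Apply Corollary 1(i) and Remark 1. ∎

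This answers the conic question raised in [4]. The frequency-domain inequality of [4, Thm. 3] certifies hard containment without modification in cases (i) and (ii). In case (iii), one minimum-phase test is necessary and sufficient in addition.

## V. SG-Based Stability Analysis

Consider the loop $y=H_1e$, $e=r-H_2y$. We say that it has *finite gain* if, for some $C$, all its solutions in $\mathcal L_{2e}$ satisfy
$$\|P_Te\|+\|P_Ty\|\le C\|P_Tr\|\qquad\text{for all }T.$$
For a well-posed loop, this is $\mathcal L_2$-stability.

### A. Hard Separation

The following is a non-incremental form of the hard separation principle of [3]. We include a proof of the version we use.

**Lemma 5 (Hard separation).** If $\mathrm{SG}_e(H_1)$ and $-1/\mathrm{SG}_e(H_2)$ have disjoint closures in the Riemann sphere, then the loop has finite gain.

*Proof.* Otherwise there are truncated solutions which, after multiplication by scalars, satisfy $\|e_k\|^2+\|y_k\|^2=1$ and $\|r_k\|\to0$. A common scaling of two signals does not change their point $z$. Put $v_k=r_k-e_k$.

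Causality and $H_10=0$ imply $e_k\ne0$. Also $y_k\neq0$ for large $k$, since $y_k=0$ would force $v_k=0$ and $\|r_k\|=1$. With $z(0,y):=\infty$ for $y\neq0$, we obtain
$$
z(e_k,y_k)\in\mathrm{SG}_e(H_1),\qquad z(-v_k,y_k)=-1/z(y_k,v_k)\in-1/\mathrm{SG}_e(H_2).
$$
Along a subsequence, $G(e_k,y_k)$ and $G(-v_k,y_k)$ converge to the same matrix of trace one. As a map into the sphere, $z$ is a continuous function of the nonzero Gram matrix. The two closures therefore meet, a contradiction. ∎

### B. Certification from Filled Soft Graphs

**Corollary 3 (Soft separation without homotopy).** Let $H_1,H_2$ be stable, each being linear or having continuous feedthrough. Let $K_1,K_2$ be their closed soft SGs. The loop has finite gain under either of the following conditions, where products of sets are taken elementwise:

(i) $-1\notin(\operatorname{fill}K_1)(\operatorname{fill}K_2)$;

(ii) $K_1$ and $K_2$ are connected, both contain $0$, and $-1\notin K_1K_2$.

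*Proof.* By Theorems 2(b) and 3, $\mathrm{SG}_e(H_i)$ lies in the compact set $\operatorname{fill}K_i$. Under (i), Lemma 5 applies.

Under (ii), $-1/K_1$ is a connected subset of the sphere that contains $\infty$ and misses $K_2$. It therefore misses the holes of $K_2$, so $-1\notin K_1(\operatorname{fill}K_2)$. The set $\operatorname{fill}K_2$ contains $0$ and is connected, because the closure of each hole meets $K_2$. Repeating the argument with $-1/\operatorname{fill}K_2$ and $K_1$ gives (i). ∎

**Remark 2 (Comparison with existing tests).** The soft test of [2], [3], in the form recalled in [4, Thm. 4], requires $-1\notin\tau K_1K_2$ for all $\tau\in(0,1]$. The outward ray from a point of a hole meets $K_i$, so $\operatorname{fill}K_i\subseteq[0,1]K_i$. That test therefore implies (i).

The converse fails. Let $Q$ be the planar rotation by $\pi/2$, and take $H_1=2Q$ and $H_2=Q$. Then $K_1=\{\pm2\mathrm j\}$ and $K_2=\{\pm\mathrm j\}$, so (i) holds. The homotopy test fails at $\tau=1/2$. The disk test of [4, Cor. 2] also fails, since both enclosing disks contain $\mathrm j$. More general homotopies are allowed in [12], but they must be constructed and shown to be well posed. Corollary 3 involves no intermediate loops.

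## VI. Examples

Let $g:\mathbb R\to\mathbb R$ be locally Lipschitz, with $k_1x^2\le xg(x)\le k_2x^2$ and $k_1>0$. Put $V(x)=\int_0^xg(s)\,ds$. Proposition 1 applies to all three systems below.

### A. A Nonlinear All-Pass System

For $\dot x=-g(x)+u$ and $y=u-2g(x)$, differentiation of $V$ gives
$$\|P_Ty\|^2=\|P_Tu\|^2-4V(x(T)).$$
If $u\in\mathcal L_2$, then $y$, $g(x)$, $x$ and $\dot x$ all lie in $\mathcal L_2$, so $x(t)\to0$. Hence $K$ lies on the unit circle. The set $K_e$ lies in the closed unit disk, and any time with $x(T)\neq0$ gives a point of the open disk.

If $K$ omitted a point of the circle, its complement would be connected, contradicting Theorem 2(a). Thus, for every such $g$, $K$ is the whole unit circle and $K_e$ is the whole closed disk.

### B. An Unstable Nonlinear System

For $\dot x=u$ and $y=g(x)$, we have $\langle P_Tu,P_Ty\rangle=V(x(T))$. On $\operatorname{dom}H$, both $x$ and $\dot x$ lie in $\mathcal L_2$, so $x(t)\to0$ and $K\subseteq\mathrm j\mathbb R$. The hard graph lies in the closed right half-plane and meets its interior. By the same argument,
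$$K=\mathrm j\mathbb R,\qquad K_e=\{\operatorname{Re}z\ge0\}.$$
The linear integrator computed in [3] is the case $g(x)=x$.

### C. Oddness Cannot Be Dropped from Theorem 2(a)

Let $A$ be the system of Section VI-A with $g(x)=x$, and set
$$Hu=\sqrt{\tfrac12\big(u^2+(Au)^2\big)}.$$
This system is stable. Its feedthrough is continuous and asymptotic to $|p|$. Since $\|Hu\|=\|u\|$, the open unit disk misses $K$. All truncated gains lie in $[1/\sqrt2,1]$, and they are below $1$ when $x(T)\ne0$. One component of $\mathbb C\setminus K$ therefore meets $K_e$ and also contains the point $0\notin K_e$.

## VII. Conclusion

For systems with continuous, asymptotically odd feedthrough, the closed soft SG determines the closed hard SG up to one binary choice for each complementary component. For stable systems, these choices concern only holes. This extends soft–hard containment from positive-negative disks to arbitrary closed regions, and extends the known LTI relation to nonlinear systems.

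Definition 1 generally excludes state resets and delayed inputs that enter the output equation directly. Theorems 1 and 3 still apply to such systems under their stated stability hypotheses, but we have not proved the componentwise alternative for them.
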